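# On the limits of extractable shared information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extractable shared information is the largest amount of information that two sources share about a function of a target $S$. For targets with $n$ values, we ask what is lost by allowing only functions, and how hard the maximum is to compute. For the Williams–Beer measure $I_{\min}$ and the measure $\widetilde{SI}$ of Bertschinger et al., we construct distributions from which a random transformation of $S$ extracts $\frac14\log n-O(\log\log n)$ bits, while every function extracts only $O(1/\log n)$ bits. For $I_{\min}$, the constant $\frac14$ is optimal. For $\widetilde{SI}$, the exponential time hypothesis implies that the maximum cannot be computed to within $n^{-6}$ bits in time $2^{o(n\log n)}$, which matches the search through all partitions. Under the randomized gap version of this hypothesis, no polynomial-time algorithm for extracting $\widetilde{SI}$ achieves additive error $o(\log n)$, although error $\frac14\log n$ is trivial.

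## I. Introduction

A bivariate information decomposition splits the information that two finite random variables $X_1,X_2$ carry about a finite target $S$ into nonnegative shared, complementary and unique parts:

$$
\begin{aligned}
I(S;X_1X_2)&=SI(S;X_1,X_2)+CI(S;X_1,X_2)+UI(S;X_1\backslash X_2)+UI(S;X_2\backslash X_1),\\
I(S;X_i)&=SI(S;X_1,X_2)+UI(S;X_i\backslash X_{3-i}),\qquad i=1,2.
\end{aligned}
$$

Choosing $SI$ determines the other terms. Two standard choices are $I_{\min}$, due to Williams and Beer [2], and $\widetilde{SI}$, due to Bertschinger et al. [3]. Neither is left monotonic: the sources may share more about a function of $S$ than about $S$ itself [4], [5].

Rauh, Banerjee, Olbrich, Jost and Bertschinger [1] therefore introduced *extractable shared information*, in a deterministic and a probabilistic version:

$$
\overline{SI}(S;X_1,X_2):=\max_f SI(f(S);X_1,X_2),\tag{1}
$$

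$$
\overline{SI}^{\,\mathrm p}(S;X_1,X_2):=\sup_{P_{S'|S}}SI(S';X_1,X_2).\tag{2}
$$

In (2), $S'$ is independent of the sources given $S$. They work with (1), which already shows many of the relevant properties and is a finite problem. If $S$ has $n$ values, they solve it by listing all partitions of these values, whose number is the Bell number $B_n=2^{\Theta(n\log n)}$. They leave open how to treat larger problems.

In this contribution, we show how far this approach can be improved. Section III quantifies the cost of using (1) in place of (2). By Theorem 1, the deterministic version can tend to zero while the probabilistic version grows like $\frac14\log n$. This holds for every measure between $\widetilde{SI}$ and $I_{\min}$. For $I_{\min}$, we prove a matching upper bound on the difference.

The other two results concern $\widetilde{SI}$ and rest on standard complexity assumptions. In Section IV, we show that under the exponential time hypothesis (ETH), no algorithm running in time $B_n^{o(1)}$ solves (1) to within $n^{-6}$ bits (Theorem 2). In Section V, we allow much larger errors. Elementary inequalities locate both (1) and (2) to within $\frac14\log n$ bits. By Theorem 3, polynomial time does not suffice for constant error unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and under randomized Gap-ETH it does not suffice for error $o(\log n)$. Section VI contains two explicit examples.

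We know of no earlier lower bounds for these questions. The measure $\widetilde{SI}$ itself is computed by convex optimization [3], [6]. The closest hardness results are those of Bruno and Vaccaro for the information bottleneck [7] and Wyner's common information [8], which exclude errors that are inverse polynomial in the size of the distribution. As for randomization, the strong functional representation lemma [9] replaces channels by functions at a logarithmic cost in many problems. Theorem 1 shows that no such replacement is possible here.

Our reductions use several known ideas. Theorem 2 builds on the lower bound of Cygan et al. for subgraph isomorphism [10]. Theorem 3 combines the random blow-up that Makarychev, Manokaran and Sviridenko used for quadratic assignment [11], Dinur's unordered parallel repetition [12], and a masking of answers in the spirit of Feige and Kilian [13].

## II. Properties of the Measures and Complexity Assumptions

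### A. The measures $I_{\min}$ and $\widetilde{SI}$

Logarithms are binary, $h$ is the binary entropy function, and $[m]=\{1,\dots,m\}$. The alphabet $\mathcal S$ of $S$ has $n\ge2$ elements. We write $I_i=I(S;X_i)$ and omit the arguments $(S;X_1,X_2)$ when they are clear.

For a set $F\subseteq\mathcal S$ of positive probability, let $D_i(F)=D(P_{X_i|S\in F}\|P_{X_i})$. Then

$$
I_{\min}(f(S);X_1,X_2)=\sum_F P(F)\min_i D_i(F),\tag{3}
$$

where $F$ runs over the blocks of the partition defined by $f$. Let $\Delta_P$ be the set of joint distributions $Q$ with $Q_{SX_i}=P_{SX_i}$ for $i=1,2$. Then

$$
\widetilde{SI}=\max_{Q\in\Delta_P}CoI_Q,\qquad CoI_Q=I_1+I_2-I_Q(S;X_1X_2)=I_2-I_Q(S;X_2|X_1).
$$

We call $X_2$ a *garbling* of $X_1$ if the channel $S\to X_2$ equals the channel $S\to X_1$ followed by another channel. The following facts are standard [3].

**Lemma 1.** *We have $\max\{0,I_1+I_2-H(S)\}\le\widetilde{SI}\le I_{\min}\le\min_iI_i$. If $X_2$ is a garbling of $X_1$, then $\widetilde{SI}=I_2$.*

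*Proof.* Every $Q\in\Delta_P$ satisfies $\sum_sP(s)\max_iD_i(s)\le I_Q(S;X_1X_2)\le H(S)$. Making the sources conditionally independent given $S$ gives $CoI_Q\ge0$. The last inequality follows from (3). In the case of a garbling, some $Q\in\Delta_P$ has $I_Q(S;X_2|X_1)=0$. ∎

Suppose that $\widetilde{SI}\le SI\le I_{\min}$ on all distributions. By Lemma 1 and data processing,

$$
\max\{0,I_1+I_2-H(S)\}\le\overline{SI}\le\overline{SI}^{\,\mathrm p}\le\min_iI_i.\tag{4}
$$

The outer terms differ by $\min\{\min_iI_i,\,H(S)-\max_iI_i\}\le\frac12\log n$. Their mean therefore approximates both extractable measures to within $\frac14\log n$.

### B. Complexity assumptions

Algorithms receive a distribution as a table of rational numbers. *ETH* states that, for some $\delta>0$, no deterministic algorithm decides 3-SAT with $N$ clauses in time $O(2^{\delta N})$ [14].

In the problem Gap-3SAT$(\varepsilon,d)$, each of the $N$ clauses contains three distinct variables, and each variable occurs in at most $d$ clauses. One must distinguish satisfiable formulas from those in which every assignment violates at least $\varepsilon N$ clauses. This is NP-hard for suitable constants $\varepsilon>0$ and $d$ [15]. *Randomized Gap-ETH* states that, for some $\varepsilon,d,\delta>0$, no bounded-error randomized algorithm solves it in time $O(2^{\delta N})$; see [12], [16]. Allowing shorter clauses changes only the constants, since a short clause $c$ can be replaced by $c\vee w$ and $c\vee\neg w$ with a fresh variable $w$.

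We use two further results.

- Under ETH, one cannot decide in time $2^{o(k\log k)}$ whether one graph on $k$ vertices is isomorphic to a subgraph of another graph on $k$ vertices [10].
- Suppose that two players who cannot communicate win a one-round game with probability at most $1-\eta$. Then they win $k$ independent copies simultaneously with probability at most $2^{-ck}$, where $c>0$ depends only on $\eta>0$ and the number of possible answers [17].

## III. Deterministic and Probabilistic Extraction

A channel can divide a likely value of $S$ among many outputs, whereas a function must place it in a single block. The following construction exploits this.

Let $(T,V)$ be a pair of random variables with alphabets $\mathcal T,\mathcal V$. Let $V^*$ be an independent copy of $V$, and let $Z$ be an independent uniform element of $\{1,2\}$. Define

$$
(S,X_1,X_2)=\begin{cases}((1,V),\,V,\,V^*),&\text{if }Z=1,\\ ((2,T),\,V^*,\,V),&\text{if }Z=2.\end{cases}\tag{5}
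$$

**Lemma 2.** *If $\widetilde{SI}\le SI\le I_{\min}$, then the distribution (5) satisfies*

$$
\overline{SI}^{\,\mathrm p}\ge\tfrac12I(T;V)-1,\qquad\overline{SI}\le\tfrac12\max_gI(g(T);V),
$$

*where $g$ runs over the functions with at most $|\mathcal V|+1$ values.*

*Proof.* The variable $T$ is independent of $(X_1,X_2)$ given $S$, so we may take $S'=T$. The pairs $(T,X_1)$ and $(T,X_2)$ have the same distribution. By Lemma 1,

$$
SI(T;X_1,X_2)=I(T;X_2)\ge I(T;X_2Z)-1=\tfrac12I(T;V)-1.
$$

Now consider a partition of $\mathcal S$. Both sources have distribution $P_V$. A block without elements of the form $(1,v)$ has $D_1=0$ and contributes nothing to (3). There are at most $|\mathcal V|$ other blocks. If $F$ is one of them, let $F_2$ be its subset of elements $(2,t)$. Since $D_2$ vanishes at each $(1,v)$, convexity gives $P(F)D_2(F)\le P(F_2)D_2(F_2)$.

Let $g(t)$ be the block of $(2,t)$ if this block contains some $(1,v)$, and a blank symbol otherwise. Summing the last inequality bounds (3) by $\frac12I(g(T);V)$. ∎

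For $I_{\min}$, there is a bound in the other direction.

**Proposition 3.** *Every distribution satisfies*

$$
\overline I_{\min}\ge\min_iI_i-\tfrac14\log n-\log\lceil\log n\rceil-2.
$$

*Proof.* Discard values of probability zero and put $K=\lceil\log n\rceil$. For $G\subseteq\mathcal S$, let

$$
J_i(G)=\sum_{s\in G}P(s)D_i(s),\qquad e(G)=J_1(G)-J_2(G).
$$

Call $|e(s)|$ the *weight* of $s$. Since $0\le D_i(s)\le\log(1/P(s))$, the total weight is at most $\log n$.

We first divide $\mathcal S$ into groups. Make one list of the values with $e(s)\ge0$ and one of those with $e(s)<0$, each in order of decreasing weight. As long as both lists have at least $K$ entries, form a group as follows. Remove the first $K$ entries of each list. Take the list that supplied less weight, breaking ties arbitrarily, and keep removing its entries as long as the weight it supplies does not exceed that supplied by the other list. When a list has fewer than $K$ entries left after a group is completed, all remaining values form a last group.

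Call a group *balanced* if its formation stopped because the next entry was too heavy. It contains $K$ entries at least as heavy as that one, so $|e(G)|\le\frac1K\sum_{s\in G}|e(s)|$. Hence the balanced groups have $\sum|e(G)|\le1$.

There are at most two other groups: one whose formation exhausted a list, and the last one. If both occur, their values of $e$ do not have opposite signs. Thus $\sum_G|e(G)|\le|e(\mathcal S)|+2$. The identity $\min\{a,b\}=\frac12(a+b-|a-b|)$ gives

$$
\sum_G\min_iJ_i(G)\ge\min_iI_i-1.\tag{6}
$$

Each group is a disjoint union $G'\cup G''$ of entries from the two lists, where $|G'|\le K$. Write $P(G')=\lambda P(G)$. We either split $G$ into singletons or keep it as one block, and we estimate how far its contribution to (3) falls below $\min_iJ_i(G)$.

If we split $G$, a single index $j$ minimizes $D_j(s)$ throughout $G''$. The contribution is at least $J_j(G'')$, so the loss is at most

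$$
J_j(G')\le\lambda P(G)\log\frac K{\lambda P(G)}\le P(G)\Big[\log 2K+\lambda\log\frac1{P(G)}\Big].
$$

If we keep $G$, then $J_i(G)-P(G)D_i(G)=P(G)I(S;X_i\mid S\in G)$, so the loss is at most

$$
P(G)H(S\mid S\in G)\le P(G)\big[\log2K+(1-\lambda)\log|G|\big].
$$

Choose the better option. Averaging the two bounds with coefficients $1-\lambda$ and $\lambda$, and using $\lambda(1-\lambda)\le\frac14$, shows that its loss is at most

$$
P(G)\Big[\log2K+\frac14\log\frac{|G|}{P(G)}\Big].
$$

By Jensen's inequality, these losses add up to at most $\log2K+\frac14\log n$. Together with (6), this proves the claim. ∎

**Theorem 1.** *Suppose that $\widetilde{SI}\le SI\le I_{\min}$. For all large $n$, there is a distribution with $|\mathcal S|=n$ for which*

$$
\overline{SI}=O(1/\log n),\qquad\overline{SI}^{\,\mathrm p}\ge\tfrac14\log n-O(\log\log n).
$$

*For every distribution with $|\mathcal S|=n$, the difference $\overline{SI}^{\,\mathrm p}-\overline{SI}$ is at most $\frac12\log n$. If $SI=I_{\min}$, it is at most $\frac14\log n+O(\log\log n)$.*

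*Proof.* The upper bounds follow from (4) and Proposition 3. For the example, we use the usual random construction of an extractor [18]. Put

$$
\ell=\lceil\log n\rceil,\qquad m=\lfloor\sqrt n/\ell\rfloor,\qquad\mathcal V=[m],\qquad\mathcal T=[n-m].
$$

Choose a function $E:\mathcal T\times[\ell^5]\to\mathcal V$ uniformly at random. Fix $F\subseteq\mathcal T$ with $|F|=m$, and fix $\mathcal O\subseteq\mathcal V$. By Hoeffding's inequality, the fraction of $F\times[\ell^5]$ mapped into $\mathcal O$ exceeds $|\mathcal O|/m+\ell^{-2}$ with probability at most $\exp(-2\ell m)$. There are at most $2^{(\ell+1)m}$ pairs $(F,\mathcal O)$, so we can fix an $E$ for which this never happens.

Let $T$ and $W\in[\ell^5]$ be independent and uniform, and put $V=E(T,W)$. Given $T\in F$ with $|F|=m$, the distribution of $V$ is within total variation distance $\ell^{-2}$ of uniform. By averaging over subsets, the same holds whenever $|F|\ge m$. Coupling with a uniform variable and applying Fano's inequality gives

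$$
H(V\mid T\in F)\ge\log m-\ell^{-2}\log m-h(\ell^{-2})=\log m-O(1/\ell).\tag{7}
$$

In particular, $I(T;V)\ge H(V)-5\log\ell\ge\frac12\log n-O(\log\log n)$.

If $g$ has at most $m+1$ values, its fibres with fewer than $m$ elements have total probability at most $m(m+1)/(n-m)=O(\ell^{-2})$. Applying (7) to the other fibres yields $I(g(T);V)=O(1/\ell)$. Lemma 2 completes the proof. ∎

## IV. The Search over Partitions

The objective (3) is a sum over blocks. Hence $\overline I_{\min}=\Phi(\mathcal S)$, where $\Phi(\emptyset)=0$ and

$$
\Phi(G)=\max_{\emptyset\ne F\subseteq G}\Big\{P(F)\min_iD_i(F)+\Phi(G\setminus F)\Big\}.
$$

This recursion involves only $3^n$ pairs $(F,G)$. Under ETH, no comparable shortcut exists for $\widetilde{SI}$.

**Theorem 2.** *Under ETH, no deterministic algorithm computes $\overline{\widetilde{SI}}$ to within $n^{-6}$ bits in time $2^{o(n\log n)}$. This holds even if $S$ is uniform, the sources have at most $n^2$ values, and all probabilities are multiples of $1/(4n^3)$.*

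*Proof.* Let $G_1,G_2$ be graphs on $[k]$ with $k\ge5$. Put $n=2k$ and $\theta=1/(16k^2)$. For a graph $G$, let $W_G$ be the following channel: on input $v$, it outputs each edge containing $v$ with probability $\theta$, and it outputs $v$ with the remaining probability.

Let $S$ be uniform on $\{1,2\}\times[k]$. Given $S=(i,v)$, let $X_i$ be the output of $W_{G_i}$ on $v$, and let the other source be an erasure symbol. Define

$$
\tau=\tfrac12\log k-\frac{\theta\,|E(G_2)|}k\ \ge\ \tfrac12\log k-\frac1{32k}.
$$

We claim that $\overline{\widetilde{SI}}\ge\tau$ if $\pi G_1\subseteq G_2$ for some permutation $\pi$, and that $\overline{\widetilde{SI}}\le\tau-1/(64n^5)$ otherwise. The theorem then follows from [10].

Call a partition a *matching* if its blocks are the pairs $\{(1,v),(2,\pi(v))\}$ for a permutation $\pi$.

*Partitions that are not matchings.* Let $F$ be a block with $m$ elements, of which a fraction $\lambda$ have first coordinate 1. Each source is a garbling of the corresponding source with $\theta=0$. Therefore,

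$$
D_1(F)\le\lambda\log\frac{2k}m+(1-\lambda)\log\big(2(1-\lambda)\big),
$$

and the same holds for $D_2(F)$ with $\lambda$ and $1-\lambda$ exchanged. Taking the mean gives

$$
\min_iD_i(F)\le\tfrac12\log k+\tfrac12\big(2-\log m-h(\lambda)\big).
$$

For $m=2$ and $\lambda=\frac12$, the right side equals $\frac12\log k$. If $m\ge3$ and $0<\lambda<1$, then $\log m+h(\lambda)\ge\frac94$, since $\log3+h(\frac13)$, $2+h(\frac14)$ and $\log5$ all exceed $\frac94$. If $\lambda\in\{0,1\}$, then $\min_iD_i(F)\le1\le\frac12\log k-\frac18$.

Thus a partition that is not a matching has a block of probability at least $1/(2k)$ with $\min_iD_i\le\frac12\log k-\frac18$, and no block exceeds $\frac12\log k$. By Lemma 1 and (3), its value is at most

$$
\tfrac12\log k-\frac1{16k}\le\tau-\frac1{32k}.
$$

*Matchings.* Label the block $\{(1,v),(2,\pi(v))\}$ by $\pi(v)$. Then $f(S)$ is uniform on $[k]$. Each of the channels $f(S)\to X_i$ erases with probability $\frac12$. Otherwise, up to a relabelling of outputs, they act as $W_{\pi G_1}$ and $W_{G_2}$. An edge leaves one bit of uncertainty about the input, so $I(f(S);X_2)=\tau$.

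Suppose that $\pi G_1\subseteq G_2$. Whenever the first channel outputs a vertex $v$, replace it by each edge of $G_2\setminus\pi G_1$ at $v$ with probability $\theta/(1-\theta\deg_{\pi G_1}v)$. This produces the second channel, so the matching has value $\tau$ by Lemma 1.

Otherwise, some edge $\{a,b\}$ of $\pi G_1$ is missing from $G_2$. The distributions of $X_1$ given $f(S)=a$ and given $f(S)=b$ have total variation distance $(1-\theta)/2$. For $X_2$, this distance is $\frac12$.

Let $Q$ be any distribution with the pair marginals of $(f(S),X_1)$ and $(f(S),X_2)$, and generate $X_2'$ from $X_1$ through $Q_{X_2|X_1}$. A channel cannot increase total variation distance. By the triangle inequality, $P_{X_2|v}$ and $P_{X_2'|v}$ therefore have distance at least $\theta/4$ for $v=a$ or $v=b$. Data processing, as in the deficiency bound of [19], and Pinsker's inequality give

$$
\tau-CoI_Q=I_Q(f(S);X_2|X_1)\ge\frac1k\sum_vD(P_{X_2|v}\|P_{X_2'|v})\ge\frac{\theta^2}{8k}=\frac1{64n^5}.
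$$

This proves the claim. ∎

## V. Approximating Extractable Shared Information

Theorem 2 leaves room for fast algorithms with an error of a few bits. To exclude them, we consider targets made of two unrelated parts:

$$
S=(A_1,A_2),\qquad(A_1,X_1)\text{ independent of }(A_2,X_2).\tag{8}
$$

Here $I_i=I(A_i;X_i)$. The next two lemmas relate extraction to the task of imitating the second pair by local operations on the first. This is a single-sample form of non-interactive simulation [20].

**Lemma 4.** *Assume (8). If there are functions $\phi,\psi$ such that $(\phi(A_1),\psi(X_1))$ has the distribution of $(A_2,X_2)$, then $\overline{\widetilde{SI}}\ge I_2-1$.*

*Proof.* Let $f(S)$ be the unordered pair $\{\phi(A_1),A_2\}$. By symmetry, $(f(S),\psi(X_1))$ and $(f(S),X_2)$ have the same distribution. Lemma 1 gives $\widetilde{SI}(f(S);X_1,X_2)=I(f(S);X_2)$. One additional bit determines $A_2$ from $f(S)$, so this is at least $I_2-1$. ∎

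For the converse, consider all pairs $(A',X')$ obtained by passing $A_1$ and $X_1$ through two independent channels, subject to $P_{A'}=P_{A_2}$ and $P_{X'}=P_{X_2}$. Let $\omega$ be the largest probability that such a pair lies in the support of $P_{A_2X_2}$.

**Lemma 5.** *Assume (8). Then $\overline{\widetilde{SI}}^{\,\mathrm p}\le I_2+\log\omega$.*

*Proof.* Fix a channel $S\to S'$ and a distribution $Q$ of $(S',X_1,X_2)$ with the correct pair marginals. Extend $Q$ by

$$
Q(a_1,a_2|s',x_1,x_2)=P(a_1|s',x_1)\,P(a_2|s',x_2).
$$

Each triple $(S',A_i,X_i)$ then has its original distribution, under which $S'-A_i-X_i$ is a Markov chain. Hence $I(S';X_i)=I_i-I(A_i;X_i|S')$. The product form of the extension and subadditivity of entropy give

$$
I_Q(A_1A_2;X_1X_2|S')\le I(A_1;X_1|S')+I(A_2;X_2|S').
$$

By the chain rule,

$$
CoI_Q(S';X_1,X_2)\le I_1+I_2-I_Q(S'A_1A_2;X_1X_2)\le I_1+I_2-I_Q(A_1A_2;X_1X_2).
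$$

Let $Q'=P_{A_1X_1}Q_{A_2|A_1}Q_{X_2|X_1}$. Expanding the logarithm shows that

$$
I_Q(A_1A_2;X_1X_2)-I_1=D(Q_{A_1A_2X_1X_2}\|Q').
$$

The pair $(A_2,X_2)$ lies in the support of $P_{A_2X_2}$ with probability one under $Q$, and with probability at most $\omega$ under $Q'$. So the divergence is at least $-\log\omega$. ∎

**Proposition 6.** *For all $\varepsilon,d>0$, there are $\alpha,\gamma>0$ and a randomized algorithm with the following property. Given an instance of Gap-3SAT$(\varepsilon,d)$ with $N$ clauses and an integer $1\le k\le\alpha N$, it outputs a distribution of the form (8) in time $(N/k)^{O(k)}$. With probability tending to one as $N\to\infty$,*

1. *if the formula is satisfiable, then $\overline{\widetilde{SI}}\ge I_2-1$;*
2. *if every assignment violates at least $\varepsilon N$ clauses, then $\overline{\widetilde{SI}}^{\,\mathrm p}\le I_2-\gamma k+3$.*

Before giving the proof, we explain its plan. The first pair in (8) will contain the questions of a two-player game, and the second pair will contain questions together with winning answers. We mask the answers, so that their distribution can be written down without knowing a satisfying assignment. We also attach random tags to the questions, so that a simulation cannot profit from changing them.

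*Proof.* **Step 1: The game.** We calculate modulo 2. Represent each variable $v$ as a sum of two bits $y_{v,0}+y_{v,1}$. A clause $c$ on $v_1,v_2,v_3$ is violated exactly when

$$
\prod_{j=1}^3\big((y_{v_j,0}+b_j)+y_{v_j,1}\big)=1,
$$

where the constants $b_j$ record the signs of the literals. Expand this product as $\sum_{\sigma\in\{0,1\}^3}m_{c,\sigma}$, where $m_{c,\sigma}$ depends only on the three bits $y_{v_j,\sigma_j}$. Introduce further bits $r_{c,\sigma},z_{c,\sigma}$ and the ten *checks*

$$
z_{c,\sigma}=r_{c,\sigma}+m_{c,\sigma}\quad(\sigma\in\{0,1\}^3),\qquad\sum_\sigma r_{c,\sigma}=0,\qquad\sum_\sigma z_{c,\sigma}=0.\tag{9}
$$

Together they imply that $c$ is satisfied. There are $10N$ checks and at most $22N$ bits, and each check involves at most eight bits.

Choose a check uniformly, and then one of its bits uniformly. The first player is asked for the value of the bit, and the second for a solution of the check. They win if their answers agree. A deterministic strategy of the first player assigns values to all bits. In case 2, these values violate at least $\varepsilon N$ checks, so the winning probability is at most $1-\varepsilon/80$. By [17], $k$ repetitions are won with probability at most $2^{-2\gamma k}$, for some $\gamma=\gamma(\varepsilon)\in(0,1]$.

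Condition on the event that no two of the $k$ selected clauses have a variable in common. Its probability is at least $(1-3dk/N)^k$, which is at least $2^{-\gamma k}$ if $\alpha$ is small enough. As in [12], tell the players only the *set* $J$ of selected bits and the *set* $U$ of selected checks, respectively. Let $\mu$ be the distribution of $(J,U)$. Any strategy for this game can be used in the repeated game. Hence, in case 2, it wins with probability at most $2^{-\gamma k}$.

**Step 2: Masking.** Suppose that a satisfying assignment is given. Choose freely all bits $y_{v,0}$ and seven of the eight bits $r_{c,\sigma}$ of each clause. The assignment and (9) determine the remaining bits, and all checks hold. There are at most $10N$ free bits, and the checks of one clause depend on ten of them.

If these ten bits are independent and uniform, each single check sees a uniformly distributed solution. Indeed, for a check of the first kind, its three $y$-bits and $r_{c,\sigma}$ are independent and uniform. The vector $(r_{c,\sigma})_\sigma$ is uniform among the vectors of even weight. So is $(z_{c,\sigma})_\sigma$, which differs from it by an independent vector of even weight. Consequently, if the free bits are uniform and $10k$-wise independent, every question $U$ sees a uniformly distributed solution.

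Such bits can be generated from a short seed [21]. Greedily choose $10N$ vectors in $\mathbb F_2^\ell$, none of which is a sum of fewer than $10k$ earlier ones. This is possible as soon as $2^\ell>\sum_{j<10k}\binom{10N}j$. Any $10k$ of these vectors are linearly independent. Their inner products with a uniform seed $T\in\mathbb F_2^\ell$ give the required bits.

**Step 3: Tags.** Choose a power of two $R\ge\max\{16,N,2^k\}$ that bounds the number of questions to either player, the number of answers to any question, the number of seeds, and $1/\mu(J,U)$ on the support of $\mu$. Since $U$ is uniform on its range, $1/\mu(J,U)\le8^k\binom{10N}k$. Thus we can take $R=(N/k)^{O(k)}$. Put $M=R^{17}$.

Following [11], form an array with rows $(J,\xi)$ and columns $(U,\eta)$. Here $J$ and $U$ are questions of positive probability, and $\xi,\eta\in[M]$ are tags. Mark each cell independently with probability $1/R$. For $(J,U)$ in the support of $\mu$, call the corresponding $M\times M$ subarray a *box*. We show in the appendix that, with probability tending to one, every box has the following properties.

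- **(a)** Each of its rows and columns contains between $M/(2R)$ and $2M/R$ marks.
- **(b)** For any assignment of answers to its rows and columns, the set $\mathcal W$ of winning cells contains at most $|\mathcal W|/R+M^2/R^2$ marks.
- **(c)** Let $\phi$ map its rows to rows of the array, and let $\psi$ map its columns to columns of the array, both at most $R^3$-to-one. Then $\phi\times\psi$ sends at most $2M^2/R^2$ of its marked cells to marked cells other than themselves.

Assume these properties. A *random cell* $(q,w)$ is obtained by drawing a box from $\mu$ and then one of its marked cells uniformly. For the first pair, take a random cell and an independent seed, and put

$$
A_1=(q,T),\qquad X_1=(w,T).
$$

For the second pair, independently take a random cell $(q_2,w_2)$, say in the box $(J,U)$, and a uniform solution $\beta$ of $U$. Put

$$
A_2=(q_2,\beta|_J),\qquad X_2=(w_2,\beta).
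$$

Each of these four variables has at most $R^{19}$ values, and the table can be computed in time $R^{O(1)}$.

In case 1, Step 2 provides functions that replace the seed by the answers it generates. They turn $(A_1,X_1)$ into a pair distributed as $(A_2,X_2)$, so Lemma 4 proves statement 1.

**Step 4: Bounding $\omega$ in case 2.** Let $(A',X')$ be a pair as in the definition of $\omega$, and let $q',w'$ be its row and column. If the pair lies in the support of $P_{A_2X_2}$, then $(q',w')$ is marked and the answers agree. Fix a value $t$ of the seed. By (a), every box has at least $M^2/(2R)$ marks.

First consider success with $(q',w')=(q,w)$. Write the two channels as mixtures of functions, and fix these functions. They assign answers to the rows and columns that they leave unchanged. Assign arbitrary answers to the others. By (b), the success probability within a box is at most $2|\mathcal W|/M^2+2/R$. The $\mu$-average of $|\mathcal W|/M^2$ is the winning probability of players who choose their tags privately and uniformly. Hence this kind of success has probability at most $2\cdot2^{-\gamma k}+2/R$.

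Now consider success with $(q',w')\ne(q,w)$. By (a), each row has probability between $1/(4RM)$ and $4/M$. Since $q'$ has the same distribution as $q$, every row $q^*$ satisfies

$$
\frac4M\ge\Pr[q'=q^*]\ge\frac1R\cdot\frac1{4RM}\sum_q\Pr[q'=q^*\mid q,t].
$$

So the sum on the right is at most $16R^2\le R^3$. The stochastic matrices obeying this bound for every $q^*$ form a polytope with integral vertices, because incidence matrices of bipartite graphs are totally unimodular. Thus, given $t$, the channel $q\to q'$ is a mixture of functions that are at most $R^3$-to-one. The same holds for $w\to w'$, and the two channels act independently. By (c), this kind of success has probability at most $4/R$.

Altogether, $\omega\le2\cdot2^{-\gamma k}+6/R\le8\cdot2^{-\gamma k}$. Lemma 5 proves statement 2. ∎

**Theorem 3.** *The following statements hold both for $\overline{\widetilde{SI}}$ and for $\overline{\widetilde{SI}}^{\,\mathrm p}$.*

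1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates the measure to within a constant number of bits.*
2. *Under randomized Gap-ETH, no such algorithm approximates it to within $o(\log n)$ bits.*

*Proof.* Both measures are at least $I_2-1$ in the first case of Proposition 6 and at most $I_2-\gamma k+3$ in the second. The number $I_2$ is easy to compute. For statement 1, take $k$ to be a sufficiently large constant, so that the reduction runs in polynomial time.

For statement 2, suppose that such an algorithm exists, and take $k=\lfloor aN\rfloor$ with a fixed $0<a\le\alpha$. The reduction followed by the algorithm takes time $2^{O(a\log(1/a))N}$. If $a$ is small enough, this is below the bound $2^{\delta N}$ in Gap-ETH. Since $\log n=O(N)$, the error is $o(N)$, while the two cases are separated by $\gamma k-4=\Omega(N)$. Thus they can be distinguished for large $N$, a contradiction. ∎

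In [1], extractable shared information is completed to a decomposition by $\overline{UI}^*(S;X_2\backslash X_1)=I_2-\overline{SI}$.

**Corollary 4.** *Let $SI=\widetilde{SI}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\overline{UI}^*$ within a constant factor.*

*Proof.* In the two cases of Proposition 6, its value is at most $1$ and at least $\gamma k-3$, respectively, and $k$ may be any constant. ∎

## VI. Examples

Let $X_1,X_2$ be independent and uniform on $[m]$, and let $S=\mathrm{COPY}(X_1,X_2)=(X_1,X_2)$. The interval (4) is $[0,\log m]$, which has the maximal length $\frac12\log n$, and $\widetilde{SI}$ lies at its lower end. The unordered pair of Lemma 4 extracts $\log m-1+1/m$ bits, so $\overline{\widetilde{SI}}$ lies within one bit of the upper end. For $m=2$, the unordered pair is equivalent to the sum $X_1+X_2$, and we recover the value $\frac12$ tabulated in [1].

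The separation in Theorem 1 can be made explicit at the price of a larger alphabet. Let $T$ be uniform on $[m]^t$, and let $V$ be its entry at an independent, uniformly chosen position. Then $I(T;V)\ge\log(m/t)$, while independence of the entries gives $I(g(T);V)\le H(g(T))/t$. By Lemma 2, the distribution (5) satisfies

$$
\overline{SI}\le\frac{\log(m+1)}{2t},\qquad\overline{SI}^{\,\mathrm p}\ge\frac12\log\frac mt-1
$$

whenever $\widetilde{SI}\le SI\le I_{\min}$. For $m=1024$ and $t=8$, every function extracts less than $0.63$ bits, and a channel extracts at least $2.5$ bits.

## VII. Conclusions

Deterministic extraction can miss almost all of the shared information that probabilistic extraction finds. For measures between $\widetilde{SI}$ and $I_{\min}$, the largest difference has order $\log n$, and for $I_{\min}$ its leading constant is $\frac14$. For $\widetilde{SI}$, we know only that the constant lies between $\frac14$ and $\frac12$.

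Enforcing left monotonicity on $\widetilde{SI}$ also has a high computational price. Under ETH, the exponent of the exhaustive search has the right order for inverse polynomial accuracy. Under randomized Gap-ETH, the error of the elementary bounds (4) cannot be reduced to $o(\log n)$ in polynomial time. We have not excluded an algorithm with error $c\log n$ for each fixed $c>0$, running in polynomial time of a degree that depends on $c$.

## Appendix: The Random Marks in Proposition 6

We use McDiarmid's inequality [22]. Suppose that a function of $L$ independent variables changes by at most $c$ when one variable changes. Then it exceeds its mean by $u$ with probability at most $\exp(-2u^2/(Lc^2))$. Fix a box and recall that $M=R^{17}$.

For (a), a given row or column has $M/R$ marks on average. It violates the bounds with probability at most $2\exp(-M/(2R^2))$, and there are $2M$ rows and columns.

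For (b), a given assignment of answers violates the bound with probability at most $\exp(-2M^2/R^4)$. There are at most $R^{2M}$ assignments.

For (c), fix $\phi$ and $\psi$. A cell that differs from its image is marked together with its image with probability $R^{-2}$, so the count has mean at most $M^2/R^2$. The count depends on at most $2M^2$ cells. Each cell has at most $R^6$ preimages, so changing its mark changes the count by at most $R^6+1\le2R^6$. The bound therefore fails with probability at most

$$
\exp\Big(-\frac{2M^4/R^4}{2M^2\cdot4R^{12}}\Big)=\exp(-MR/4).
$$

There are at most $(RM)^{2M}=R^{36M}$ pairs $(\phi,\psi)$.

There are at most $R^2$ boxes. By the union bound, the total failure probability tends to zero as $R\to\infty$, and hence as $N\to\infty$.
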